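\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\T}{\mathsf{T}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Z}{\mathbb{Z}}

\title{Node variances of the linear consensus algorithm on strongly connected graphs: effective resistance bounds of optimal order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The linear quadratic (LQ) cost of a consensus matrix $P$ is the average of the steady-state variances of the agents under noise. Yonaiyama and Sato bounded it, without reversibility, by the average effective resistance of the reversiblization $P^*P$. We determine how far this bound extends from the average to individual agents. Let $P$ be an irreducible doubly stochastic $n\times n$ matrix with positive diagonal. For every $1\le p\le\infty$, we prove that the $\ell^p$ norm of the variances is at most $2\min\{p,1+\log n\}$ times the $\ell^p$ norm of the node resistances of $P^*P$. A weighted version holds for every invariant measure. We then construct networks on subgraphs of a three-dimensional torus, with weights at least $1/16$ and bounded resistances, that attain the order $\min\{p,\log n\}$ for all $p$ at once. On these graphs, a constant drift raises the largest variance from $O(1)$ to order $\log n$. For one prescribed agent and self-weights at least $1/2$, the worst-case loss has the order of the square root of the relaxation time of $P^*P$.
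\end{abstract}

\noindent\textbf{Key words.} Directed graph, Effective resistance, Linear consensus, Maximal ergodic theorem, Reversiblization

\section{Introduction}
Linear consensus is a building block of formation control, sensor fusion, and distributed optimization. Each agent repeatedly replaces its value by a weighted average of the values it receives. If the updates are noisy, the agents never agree exactly, and each fluctuates around the consensus value with its own steady-state variance. In a formation, the largest of these variances may matter more than their average.

The average is the linear quadratic (LQ) cost, and it is the quantity treated in most of the literature. The available approaches include the following.
\begin{itemize}
\item \textbf{Diagonalization}: For symmetric or spatially invariant weights, the cost is a sum over eigenvalues \cite{XBK,BJMP}. For normal Laplacians in continuous time, the variance of each node is determined by its resistances to the other nodes \cite{PSL}.
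\item \textbf{Resistances and hitting times}: For reversible $P$, the cost is comparable to the average effective resistance of $P^2$ \cite{LGZ}. Hitting times of $P^2$ give an exact formula for a weighted cost, even if the noise differs between nodes \cite{JO}.
\item \textbf{Reversiblization}: Yonaiyama and Sato \cite{YS} proved that the upper bound of \cite{LGZ} holds without reversibility if $P^2$ is replaced by the multiplicative reversiblization $P^*P$ of Fill \cite{Fill}. They suggest in their conclusion that other results involving $P^2$ can be transferred in the same way.
\end{itemize}
For nonnormal networks, node variances have been computed on directed lattices with leaders \cite{Lin}, and the steady-state covariance has been used to define a directed resistance \cite{YSL}. Recent work on nonreversible relaxation times, such as \cite{EL}, concerns operator norms rather than single nodes.

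In this paper, we ask how much of the bound of \cite{YS} survives when the average is replaced by a finer statistic. The proof in \cite{YS} rests on the trace inequality $\operatorname{tr}((P^*)^tP^t)\le\operatorname{tr}((P^*P)^t)$, which does not compare individual diagonal entries.

Our main contribution is the answer, up to absolute constants, for every $\ell^p$ norm. For doubly stochastic $P$, the loss is at most $2\min\{p,1+\log n\}$ (Theorem~\ref{thm:main}, which also covers general invariant measures). This order is attained with bounded degrees and weights bounded below (Theorem~\ref{thm:example}). We use two methods.
\begin{enumerate}
\item We replace the trace inequality by a pointwise one. The resistance of each node is split into contributions from different time scales, and an agent pays for the contributions that a random walk started from it meets at the matching times. Hopf's maximal ergodic theorem then controls the total.
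\item We divide a three-dimensional grid into columns separated by walls with a few doors, and let a drift carry the walk through columns of growing width. All resistances stay bounded, but every width adds a constant to the variance.
\end{enumerate}
We also show that a node-by-node replacement of $P^2$ by $P^*P$ can fail by a polynomial factor, and we find the exact order of this failure in terms of the relaxation time when all self-weights are at least $1/2$. Table~\ref{tab:compare} summarizes the comparison.

Some of the ingredients have precedents. Dirichlet form estimates for the decay of $\ell^2$ distances are standard \cite{Fill,GMT}. For the single exponent $p=\infty$, a logarithmic upper bound can also be extracted from the spectral profile method of \cite{GMT}, so we do not regard that case of the upper bound as new. Our duality step is modeled on the weighted inequality of Fefferman and Stein \cite{FS}, and maximal averages appear in the heat kernel bounds of Mourrat and Otto \cite{MO}. To our knowledge, the bounds for $1<p<\infty$, the exponential tail bound in Theorem~\ref{thm:main}, and the matching examples are new.

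\begin{table}[ht]
\centering
\caption{Variance versus resistance for doubly stochastic weights}
\label{tab:compare}
\begin{tabular}{c|lll}
\hline
Method & Target class & Quantity & Worst-case loss\\
\hline\hline
\cite{LGZ,JO} & Reversible & Average & None\\
\cite{PSL} & Normal, continuous time & Each node & None\\
\cite{YS} & Nonreversible & Average & None\\
\hline
This paper & Nonreversible & $\ell^p$ norm & $\Theta(\min\{p,\log n\})$\\
This paper & Nonreversible, $P_{uu}\ge1/2$ & Each node & $\Theta(\sqrt{\tau})$\\
\hline
\end{tabular}
\end{table}

Section~2 defines node variances and node resistances. Section~3 proves the upper bounds. Section~4 contains the matching examples and two applications, and Section~5 gives concluding remarks.

\subsection*{Notations}
The entries of a vector $\bm y$ are written $y_u$ or $y(u)$, and $\bm 1$ is the all-ones vector. Inequalities, powers, and suprema of vectors are taken entrywise. We put $a_+=\max\{a,0\}$, and logarithms are natural. Inner products and norms are weighted by the invariant measure $\bm\pi$:
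\[
\langle\bm x,\bm y\rangle=\sum_u\pi_ux_uy_u,\qquad
\|\bm y\|_p=\Big(\sum_u\pi_u|y_u|^p\Big)^{1/p},\qquad
\|\bm y\|_\infty=\max_u|y_u|.
\]
For a set $A$ of nodes, $\pi(A)=\sum_{u\in A}\pi_u$. Table~\ref{tab:objects} lists the recurring symbols.

\begin{table}[ht]
\centering
\caption{Recurring symbols}
\label{tab:objects}
\begin{tabular}{cl}
\hline
$\bm J=(J_u(P))_u$ & Steady-state variances of the nodes\\
$\bm r=(r_u)_u$ & Node resistances of $P^*P$\\
$\pi_{\min},\ \pi_{\max}$ & Smallest and largest entries of $\bm\pi$\\
$\kappa,\ \Lambda$ & $n\pi_{\max}$ and $1+\log(1/\pi_{\min})$\\
$\tau$ & Relaxation time of $P^*P$\\
$p_{\min}$ & Smallest nonzero entry of $P$\\
\hline
\end{tabular}
\end{table}

\section{Preliminaries}
\subsection{The linear consensus algorithm}
As in \cite{YS}, a \emph{consensus matrix} is an irreducible row stochastic matrix $P\in\mathbb R^{n\times n}$ with positive diagonal. We assume $n\ge2$. The invariant measure is the positive vector $\bm\pi$ with $\bm\pi^\T P=\bm\pi^\T$ and $\bm\pi^\T\bm 1=1$. With $\varPi=\operatorname{diag}(\bm\pi)$, the matrix $P^*=\varPi^{-1}P^\T\varPi$ is the adjoint of $P$ for $\langle\cdot,\cdot\rangle$. It is a consensus matrix with the same invariant measure. If $P$ is doubly stochastic, then $P^*=P^\T$, $\kappa=1$, and $\Lambda=1+\log n$.

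The undirected graph $\G(P)$ joins distinct nodes $u,v$ when $P_{uv}+P_{vu}>0$.

\subsection{Performance measures}
Consider the iteration $\bm x(t+1)=P\bm x(t)+\bm\xi(t)$ with $\bm x(0)=\bm0$, where the $\bm\xi(t)$ are independent, centered, and have covariance $I$. The deviation from consensus is $\tilde{\bm e}(t)=(I-\bm1\bm\pi^\T)\bm x(t)$. Its covariance converges to
\begin{equation}\label{eq:cov}
\sum_{t\ge0}(P^t-\bm1\bm\pi^\T)(P^t-\bm1\bm\pi^\T)^\T .
\end{equation}
Thus the steady-state variance of node $u$ is
\[
J_u(P):=\sum_{t\ge0}\sum_v\big((P^t)_{uv}-\pi_v\big)^2 .
\]
The two costs of \cite{YS} are $J(P)=\frac1n\sum_uJ_u(P)$ and $J_{\mathrm w}(P)=\|\bm J\|_1$.

\subsection{Effective resistance}
Let $C$ be a symmetric, nonnegative, irreducible matrix of conductances, with Laplacian $L(C)=\operatorname{diag}(C\bm1)-C$. The effective resistance is
\[
\R_{uv}(C)=\max\{(y_u-y_v)^2:\ \bm y^\T L(C)\bm y\le1\}.
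\]
It does not increase when conductances increase, which is Rayleigh's monotonicity law. For a graph $\G$ with unit conductances, we write $\R_{uv}(\G)$, and $\R_{\max}(\G)$ is its maximum over $u,v$.

From now on, $C:=nP^\T\varPi P$ is the conductance matrix that \cite{YS} associates with $P^*P$. Put $\bar\R_{\mathrm w}(C)=\frac12\sum_{u,v}\pi_u\pi_v\R_{uv}(C)$. We call
\begin{equation}\label{eq:defr}
r_u:=\sum_v\pi_v\R_{uv}(C)-\bar\R_{\mathrm w}(C)
\end{equation}
the \emph{node resistance} of $u$.

\subsection{Relations between variances and resistances}\label{sec:rel}
Let $\Hs=\{\bm y:\bm\pi^\T\bm y=0\}$. The stochastic matrix $P^*P$ is self-adjoint and positive semidefinite. It is irreducible because $(P^*P)_{uv}\ge P_{uu}P_{uv}$. Hence $\Hs$ has an orthonormal basis of eigenvectors $\bm\psi_1,\dots,\bm\psi_{n-1}$ with eigenvalues $1>\lambda_1\ge\dots\ge\lambda_{n-1}\ge0$. Both $P$ and $P^*$ act on $\Hs$ with norm $\sqrt{\lambda_1}$. The relaxation time is $\tau:=1/(1-\lambda_1)$.

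\begin{lemma}\label{lem:r}
We have $\|\bm r\|_1=\bar\R_{\mathrm w}(C)$ and
\[
r_u=\frac1n\sum_i\frac{\psi_i(u)^2}{1-\lambda_i}
=\max\{y_u^2:\ \bm y\in\Hs,\ \bm y^\T L(C)\bm y\le1\}.
\]
\end{lemma}
\begin{proof}
Since $L(C)=n\varPi(I-P^*P)$,
\begin{equation}\label{eq:energy}
\bm y^\T L(C)\bm y=n\big(\|\bm y\|_2^2-\|P\bm y\|_2^2\big)=n\sum_i(1-\lambda_i)\langle\bm y,\bm\psi_i\rangle^2 .
\end{equation}
The Cauchy--Schwarz inequality and its equality case give the second displayed equality of the lemma. They also give $\R_{uv}(C)=\frac1n\sum_i(\psi_i(u)-\psi_i(v))^2/(1-\lambda_i)$. The remaining claims follow from $\sum_v\pi_v(\psi_i(u)-\psi_i(v))^2=\psi_i(u)^2+1$.
\end{proof}

For $Q\in\{P,P^*\}$ and a node $u$, define $\bm f_t\in\Hs$ by $f_t(v)=(Q^t)_{uv}/\pi_v-1$. Then
\begin{equation}\label{eq:ft}
\bm f_{t+1}=Q^*\bm f_t,\qquad \langle\bm f_t,\bm y\rangle=(Q^t\bm y)_u\quad(\bm y\in\Hs).
\end{equation}
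Put $W_u(Q):=\sum_{t\ge0}\|\bm f_t\|_2^2=\sum_{t\ge0}\sum_v((Q^t)_{uv}-\pi_v)^2/\pi_v$. Clearly,
\begin{equation}\label{eq:JW}
\pi_{\min}W_u(P)\le J_u(P)\le\pi_{\max}W_u(P).
\end{equation}

If $P^*P=PP^*$, then for $Q=P$ we have $\|\bm f_t\|_2^2=\langle\bm f_0,(P^*P)^t\bm f_0\rangle=\sum_i\lambda_i^t\psi_i(u)^2$. Therefore,
\begin{equation}\label{eq:commute}
P^*P=PP^*\quad\Longrightarrow\quad J_u(P)\le\kappa r_u\ \text{ for every }u.
\end{equation}
Without commutation, the proof of \cite[Theorem~3.3]{YS} gives the averaged inequality $\|\bm J\|_1\le\kappa\|\bm r\|_1$. Our subject is the gap between these two statements.

\section{Analysis of node variances using effective resistance}
\subsection{A pointwise property of $P^*P$}
The next lemma takes the place of the trace inequality \cite[Lemma~3.1]{YS}. In both of its cases, $\bm r$ refers to $P^*P$.

\begin{lemma}\label{lem:key}
Let $P$ be a consensus matrix and $Q\in\{P,P^*\}$. There are vectors $\bm h_0\ge\bm h_1\ge\dots\ge\bm0$, finitely many of them nonzero, such that
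\[
\sum_{t\ge0}\bm h_t\le2n\bm r,\qquad \bm W(Q)\le\sum_{t\ge0}Q^t\bm h_t .
\]
\end{lemma}
\begin{proof}
Fix $u$. Put $a_i(t)=\langle\bm f_t,\bm\psi_i\rangle$ and $\phi_t=\|\bm f_t\|_2^2=\sum_ia_i(t)^2$. Since $\phi_t\le\lambda_1^t\phi_0$, summation by parts gives
\begin{equation}\label{eq:parts}
W_u(Q)=2\sum_{t\ge0}\phi_t-\sum_{t\ge1}t(\phi_{t-1}-\phi_t).
\end{equation}
We claim that there are numbers $c_i(t)\ge0$, independent of $u$, nonincreasing in $t$ and eventually zero, with
\begin{equation}\label{eq:claim}
W_u(Q)\le\sum_{t\ge0}\sum_ic_i(t)a_i(t)^2,\qquad \sum_{t\ge0}c_i(t)\le\frac2{1-\lambda_i}.
\end{equation}

Suppose first that $Q=P^*$. Then $\bm f_{t+1}=P\bm f_t$, so $\phi_t-\phi_{t+1}=\sum_i(1-\lambda_i)a_i(t)^2$. By \eqref{eq:parts}, the first inequality of \eqref{eq:claim} holds with $c_i(t)=(2-(t+1)(1-\lambda_i))_+$. The second follows by comparison with $\int_0^\infty(2-s(1-\lambda_i))_+\,ds=2/(1-\lambda_i)$.

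Suppose next that $Q=P$. For $t\ge1$, we have $a_i(t)=\langle\bm f_{t-1},P\bm\psi_i\rangle$. The vectors $P\bm\psi_i$ are orthogonal, with squared norms $\lambda_i$. Hence $a_i(t)=0$ if $\lambda_i=0$, and Bessel's inequality gives
\[
\phi_{t-1}-\phi_t\ge\sum_{i:\,\lambda_i>0}\Big(\frac1{\lambda_i}-1\Big)a_i(t)^2 .
\]
Set $c_i(0)=2$. For $t\ge1$, set $c_i(t)=(2-t(1-\lambda_i)/\lambda_i)_+$ if $\lambda_i>0$, and $c_i(t)=0$ otherwise. The first inequality of \eqref{eq:claim} again follows from \eqref{eq:parts}. Comparison with an integral gives $\sum_tc_i(t)\le2+2\lambda_i/(1-\lambda_i)=2/(1-\lambda_i)$. This proves the claim.

Define $\bm h_t=\sum_ic_i(t)\bm\psi_i^2$. Lemma~\ref{lem:r} gives $\sum_t\bm h_t\le2n\bm r$. Since $Q^t$ is stochastic, \eqref{eq:ft} and Jensen's inequality give
\[
a_i(t)^2=\big((Q^t\bm\psi_i)_u\big)^2\le(Q^t\bm\psi_i^2)_u .
\]
Inserting this in \eqref{eq:claim} finishes the proof.
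\end{proof}

\subsection{A bound for the variances using node resistances}
\begin{theorem}\label{thm:main}
Let $P$ be a consensus matrix, $\kappa=n\pi_{\max}$, and $\Lambda=1+\log(1/\pi_{\min})$. For every $1\le p\le\infty$,
\begin{equation}\label{eq:main}
\|\bm J\|_p\le2\kappa\min\{p,\Lambda\}\,\|\bm r\|_p .
\end{equation}
Moreover, for every $\theta>0$,
\begin{equation}\label{eq:tail}
\pi\big(\{u:J_u(P)\ge\theta\}\big)\le\exp\Big(1-\frac{\theta}{2\kappa\|\bm r\|_\infty}\Big).
\end{equation}
\end{theorem}

For a stochastic matrix $Q$ and a vector $\bm g\ge\bm0$, define the maximal average
\[
M_Q\bm g:=\sup_{T\ge1}\frac1T\sum_{t=0}^{T-1}Q^t\bm g .
\]
We use Hopf's maximal ergodic theorem and its $\ell^q$ consequence in the following form. They do not require reversibility.

\begin{lemma}[{\cite[Section~1.6]{Kr}}]\label{lem:hopf}
Let $Q$ be stochastic with $\bm\pi^\T Q=\bm\pi^\T$, and let $\bm g\ge\bm0$. For $\theta>0$ and $1<q<\infty$,
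\[
\pi(\{M_Q\bm g>\theta\})\le\frac{\|\bm g\|_1}\theta,\qquad \|M_Q\bm g\|_q\le\frac q{q-1}\|\bm g\|_q .
\]
\end{lemma}

\begin{lemma}\label{lem:weighted}
For $Q\in\{P,P^*\}$ and $\bm g\ge\bm0$, we have $\langle\bm g,\bm W(Q)\rangle\le2n\langle M_{Q^*}\bm g,\bm r\rangle$.
\end{lemma}
\begin{proof}
Write $\bm h_t=\sum_{T>t}(\bm h_{T-1}-\bm h_T)$ in Lemma~\ref{lem:key}. The differences are nonnegative, so
\begin{align*}
\langle\bm g,\bm W(Q)\rangle
&\le\sum_{t\ge0}\langle(Q^*)^t\bm g,\bm h_t\rangle
=\sum_{T\ge1}\Big\langle\sum_{t<T}(Q^*)^t\bm g,\ \bm h_{T-1}-\bm h_T\Big\rangle\\
&\le\Big\langle M_{Q^*}\bm g,\ \sum_{T\ge1}T(\bm h_{T-1}-\bm h_T)\Big\rangle
=\Big\langle M_{Q^*}\bm g,\ \sum_{t\ge0}\bm h_t\Big\rangle .
\end{align*}
The last sum is at most $2n\bm r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $M=M_{P^*}$. By \eqref{eq:JW} and Lemma~\ref{lem:weighted},
\begin{equation}\label{eq:FS}
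\langle\bm g,\bm J\rangle\le2\kappa\langle M\bm g,\bm r\rangle\qquad(\bm g\ge\bm0).
\end{equation}
Clearly $\|M\bm g\|_\infty\le\|\bm g\|_\infty$. For $\bm g\ne\bm0$, the first inequality of Lemma~\ref{lem:hopf} therefore gives
\begin{equation}\label{eq:llogl}
\|M\bm g\|_1\le\int_0^{\|\bm g\|_\infty}\min\Big\{1,\frac{\|\bm g\|_1}\theta\Big\}\,d\theta
=\|\bm g\|_1\Big(1+\log\frac{\|\bm g\|_\infty}{\|\bm g\|_1}\Big)\le\Lambda\|\bm g\|_1 .
\end{equation}
For $1\le q<\infty$, Jensen's inequality gives $(M\bm g)^q\le M(\bm g^q)$, and hence $\|M\bm g\|_q\le\Lambda^{1/q}\|\bm g\|_q$. Together with Lemma~\ref{lem:hopf}, this shows that
\[
\|M\bm g\|_q\le\min\{p,\Lambda\}\|\bm g\|_q\qquad\text{whenever } 1/p+1/q=1,
\]
including at both endpoints. Apply H\"older's inequality in \eqref{eq:FS} and maximize over $\bm g\ge\bm0$ with $\|\bm g\|_q=1$. This proves \eqref{eq:main}.

For \eqref{eq:tail}, assume that $A=\{u:J_u(P)\ge\theta\}$ is nonempty, and let $\bm g$ be its indicator. Then \eqref{eq:FS} and \eqref{eq:llogl} yield
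\[
\theta\,\pi(A)\le2\kappa\|\bm r\|_\infty\,\pi(A)\big(1+\log(1/\pi(A))\big),
\]
which is \eqref{eq:tail}.
\end{proof}

\subsection{A bound using the graph structure}
The following is the counterpart of the upper bound in \cite[Theorem~3.6]{YS}.

\begin{corollary}\label{cor:graph}
Let $P$ be a consensus matrix and $\rho_u=\sum_v\pi_v\R_{uv}(\G(P))$. For $1\le p\le\infty$,
\[
\|\bm J\|_p\le\frac{2\pi_{\max}\min\{p,\Lambda\}}{\pi_{\min}\,p_{\min}^2}\,\|\bm\rho\|_p .
\]
In particular, if $P$ is doubly stochastic, then $\max_uJ_u(P)\le2p_{\min}^{-2}(1+\log n)\R_{\max}(\G(P))$.
\end{corollary}
\begin{proof}
We argue as in \cite[Lemmas~3.9 and~3.10]{YS}. If $P_{uv}>0$, then $C_{uv}\ge n\pi_uP_{uu}P_{uv}\ge n\pi_{\min}p_{\min}^2$. Rayleigh's law and \eqref{eq:defr} give
\begin{equation}\label{eq:rrho}
r_u\le\frac{\rho_u}{n\pi_{\min}p_{\min}^2}.
\end{equation}
Now apply Theorem~\ref{thm:main}.
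\end{proof}

\subsection{A bound for a prescribed node}
Theorem~\ref{thm:main} allows the large variances and the large resistances to occur at different nodes. Comparing them at the same node costs more.

\begin{theorem}\label{thm:node}
Let $P$ be a consensus matrix whose diagonal entries are all at least $\alpha>0$. Then, for every node $u$,
\[
J_u(P)\le8\kappa\sqrt{\tau/\alpha}\;r_u .
\]
\end{theorem}
\begin{proof}
We begin with a classical smoothing estimate for lazy chains. Write $P=\alpha I+(1-\alpha)S$. The matrix $S$ is stochastic and preserves $\bm\pi$, so it is a contraction for $\|\cdot\|_2$. We have $P^t=\sum_kb_t(k)S^k$ with $b_t(k)=\binom tk(1-\alpha)^k\alpha^{t-k}$, and
\[
b_t(k)=b_{t+1}(k)\,\frac{t+1-k}{(t+1)\alpha}\qquad(0\le k\le t+1).
\]
If $N$ is binomial with parameters $t+1$ and $\alpha$, the operator norm of $P^t-P^{t+1}$ is thus at most
\[
\sum_k|b_t(k)-b_{t+1}(k)|=\E\Big|\frac N{(t+1)\alpha}-1\Big|\le\frac1{\sqrt{\alpha(t+1)}} .
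\]

Let $\bm x\in\Hs$ with $\|\bm x\|_2=1$, and put $\bm y=P^t\bm x$. By Lemma~\ref{lem:r} and \eqref{eq:energy},
\[
y_u^2\le nr_u\big(\|\bm y\|_2^2-\|P\bm y\|_2^2\big)\le2nr_u\|\bm y\|_2\|\bm y-P\bm y\|_2\le\frac{2nr_u\lambda_1^{t/2}}{\sqrt{\alpha(t+1)}} .
\]
By \eqref{eq:ft} with $Q=P$, the maximum of $y_u^2$ over such $\bm x$ is $\|\bm f_t\|_2^2$. Finally,
\[
\sum_{t\ge0}\frac{\lambda_1^{t/2}}{\sqrt{t+1}}\le1+\int_0^\infty\frac{\exp(-s/(2\tau))}{\sqrt s}\,ds\le4\sqrt\tau .
\]
Summing over $t$ and using \eqref{eq:JW} proves the theorem.
\end{proof}

\section{Examples and applications}
\subsection{Necessity of the factor $\min\{p,\log n\}$}
We show that Theorem~\ref{thm:main} and Corollary~\ref{cor:graph} have the optimal order in $p$ and $n$. This holds even when the degrees, the weights, and the invariant measure are all under control.

\begin{theorem}\label{thm:example}
There are absolute constants $c,c'>0$ with the following property. For every integer $K\ge4$, there is a doubly stochastic consensus matrix $P$ with $2^{24K}\le n\le2^{24K+1}$ such that:
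\begin{enumerate}
\item[(i)] $\G(P)$ is a spanning subgraph of a three-dimensional torus grid, $p_{\min}=1/16$, and all diagonal entries are at least $1/2$.
\item[(ii)] $\R_{\max}(\G(P))\le c'$, $\|\bm r\|_\infty\le c'$, and $\max_uJ_u\big((P+P^\T)/2\big)\le c'$.
\item[(iii)] For each integer $1\le s\le K$, at least $16^{-s}n/4$ nodes satisfy $J_u(P)\ge2^{-20}s$. Moreover,
\[
\|\bm J\|_p\ge c\min\{p,\log n\}\qquad(1\le p\le\infty).
\]
\end{enumerate}
\end{theorem}

The first statement of (iii) shows that the exponential form of the tail \eqref{eq:tail} cannot be improved either.

\paragraph{Construction.}
Put $m=2^{6K}$, and let $w_k=2^k$ for $2K\le k\le3K$. Note that
\begin{equation}\label{eq:range}
w_k^2\le m\le w_k^3 .
\end{equation}
Let $z_k=\sum_{i=2K}^{k-1}w_i^4$ for $2K\le k\le3K+1$, and put $H=z_{3K+1}$. Then $m^2\le H\le2m^2$. The nodes are the pairs $(x,z)$ with $x\in\Z_m^2$ and $z\in\{0,\dots,H-1\}$, so $m^4\le n\le2m^4$.

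A \emph{layer} is the set of nodes with a given $z$. \emph{Stage} $k$ consists of the $w_k^4$ layers with $z_k\le z<z_{k+1}$. In stage $k$, write $w=w_k$. Divide $\Z_m^2$ into the $w\times w$ squares $(iw,jw)+\{0,\dots,w-1\}^2$, and divide the layers into $w^2$ \emph{slabs} of $w^2$ consecutive layers. A \emph{cell} is the product of a square and a slab. The graph $\G$ has three kinds of edges:
\begin{itemize}
\item all vertical edges $\{(x,z),(x,z+1\bmod H)\}$;
\item all horizontal grid edges inside a cell;
\item in the lowest layer of each slab, the edges joining each corner $(iw,jw)$ to $(iw-1,jw)$ and to $(iw,jw-1)$. We call these edges \emph{doors}.
\end{itemize}
Thus two cells of one slab that share a side are joined by exactly one door.

The matrix $P$ puts weight $1/4$ on the upward move $(x,z)\to(x,z+1\bmod H)$ and weight $1/16$ on each direction of each horizontal edge, including the doors. The remaining weight, which is at least $1/2$, goes on the diagonal. The horizontal weights are symmetric and the upward move is a permutation, so $P$ is doubly stochastic. It is irreducible and $\G(P)=\G$. Also, $P$ is invariant under horizontal translations by multiples of $w_{3K}$.

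The idea is that a cell acts electrically like one node of a three-dimensional grid. The walk, however, uses only $O(1)$ doors during the roughly $w^4$ steps that it spends in a stage. It then occupies $O(w^4)$ nodes, so each stage contributes a constant to the variance.

\paragraph{Resistances.}
We first bound the resistances of boxes.

\begin{lemma}\label{lem:box}
\begin{enumerate}
\item[(a)] Suppose a graph on $X\times\{1,\dots,b\}$ contains all edges $\{(x,z),(x,z+1)\}$, and $\R_{uv}\le\beta^2$ whenever $u,v$ have the same second coordinate. Then $\R_{\max}\le\big(2\beta+\sqrt{b/|X|}\big)^2$.
\item[(b)] The $a\times a\times b$ grid with $2\le a\le b\le a^2$ has $\R_{\max}\le17^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $\bm y$ have energy $\sum_{\{u,v\}}(y_u-y_v)^2\le1$, where the sum is over edges. Each entry of $\bm y$ is within $\beta$ of the mean of $\bm y$ on its layer. By the Cauchy--Schwarz inequality over the at most $b|X|$ vertical edges, two layer means differ by at most $\sqrt{b|X|}/|X|$.

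(b) The Laplacian of the path with $a$ nodes has a Euclidean orthonormal basis of cosine eigenvectors, indexed by $j=0,\dots,a-1$. Their entries are at most $\sqrt{2/a}$ in absolute value, and their eigenvalues are at least $4j^2/a^2$. Taking products, we find that in the $a\times a\times a$ grid
\[
\R_{uv}\le\sum_{j\in\{0,\dots,a-1\}^3\setminus\{0\}}\frac{32/a^3}{4(j_1^2+j_2^2+j_3^2)/a^2}
\le\frac8a\sum_{i=1}^{a-1}\frac{3i^2+3i+1}{i^2}\le56 .
\]
Each layer of the $a\times a\times b$ grid lies in such a cube. By Rayleigh's law, (a) applies with $\beta=8$.
\end{proof}

\begin{lemma}\label{lem:res}
$\R_{\max}(\G)\le10^7$.
\end{lemma}
\begin{proof}
Let $\bm y$ have energy at most $1$ on $\G$, and fix a stage of width $w$. For a cell $B$, let $\En_B$ be the energy of $\bm y$ on the edges inside $B$. A cell is a $w\times w\times w^2$ grid, so by Lemma~\ref{lem:box}(b) the values of $\bm y$ on $B$ differ by at most $17\sqrt{\En_B}$. Let $Y(B)$ be one of these values.

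Ignoring the wraparound, the cells of the stage form an $(m/w)\times(m/w)\times w^2$ grid. Adjacent cells $B,B'$ are joined by an edge $\{u,v\}$ of $\G$, and
\[
(Y(B)-Y(B'))^2\le3\big(17^2\En_B+(y_u-y_v)^2+17^2\En_{B'}\big).
\]
Each cell has at most six neighbors. The connecting edges are distinct and lie inside no cell. Hence the energy of $Y$ on the grid of cells is at most $18\cdot17^2$.

By \eqref{eq:range}, Lemma~\ref{lem:box}(b) applies to this grid too. The values of $\bm y$ on the stage therefore differ by at most $17^2\sqrt{18}+2\cdot17<1300$. Every layer lies in a stage, so Lemma~\ref{lem:box}(a) applies to $\G$ with $\beta=1300$ and $b/|X|=H/m^2\le2$. This gives the claim.
\end{proof}

\paragraph{Variances.}
Let $(X_t,Z_t)$ be the Markov chain with transition matrix $P$, and let $d$ be the $\ell^\infty$ distance on $\Z_m^2$. For $2K<j\le3K$ and a node $u=(x,z)$ with $z<z_j$, put
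\[
D_j=\max_{t\le w_j^4}d(X_t,X_0),\qquad
\varepsilon_j(u)=\Pr\big(D_j>64w_j\mid(X_0,Z_0)=u\big).
\]

\begin{lemma}\label{lem:confine}
The average of $\varepsilon_j$ over any layer $z<z_j$ is at most $1/16$.
\end{lemma}
\begin{proof}
Start the chain from the uniform distribution on the layer. For $t\le w_j^4$, we have $Z_t\le z+w_j^4<z_{j+1}$. Up to that time, the chain therefore moves monotonically through stages of index at most $j$.

The upward moves occur independently with probability $1/4$ at each step. At every other step, $X_t$ moves by a symmetric stochastic matrix that depends only on the current layer. Hence $X_t$ is uniform on $\Z_m^2$ conditionally on the whole path of $Z$.

Let $N_i$ be the number of door crossings in stage $i$ up to time $w_j^4$. A layer of stage $i$ that has doors has $2(m/w_i)^2$ of them. Given that the chain is in such a layer, its next step crosses a door with probability
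\[
\frac{4(m/w_i)^2}{16m^2}=\frac1{4w_i^2}.
\]
The stage has $w_i^2$ such layers, and the expected time spent in each is at most $4$. Thus $\E N_i\le1$.

The horizontal displacement within stage $i$ is at most $w_i(1+N_i)$. Consequently, $\E D_j\le2\sum_{i\le j}w_i\le4w_j$. Markov's inequality finishes the proof.
\end{proof}

The second conclusion of the next lemma is needed only in Section~\ref{sec:max}.

\begin{lemma}\label{lem:var}
Let $1\le s\le K$ be an integer. At least $16^{-s}n/4$ nodes $u$ satisfy $J_u(P)\ge2^{-20}s$ and
\[
\sum_{t\ge0}\sum_v\big((P^t)_{uv}-(P^t)_{u'v}\big)^2\ge2^{-20}s
\]
for every horizontal translate $u'\ne u$ of $u$ by an element of $256w_{3K}\Z^2$.
\end{lemma}
\begin{proof}
Let $U$ be the union of the stages of index at most $3K-s$. Then $|U|\ge m^2w_{3K-s}^4\ge16^{-s}n/2$. Throughout the proof, $j$ ranges over the $s$ indices $3K-s<j\le3K$. By Lemma~\ref{lem:confine} and Markov's inequality, at least half of the nodes of $U$ satisfy
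\begin{equation}\label{eq:good}
\frac1s\sum_j\varepsilon_j(u)\le\frac18 .
\end{equation}
Fix such a node $u=(x,z)$. For $w_j^4/2<t\le w_j^4$, consider the set of nodes
\[
B_t=\{(x',z'):\ d(x',x)\le64w_j,\ |z'-z-t/4|\le2w_j^2\}.
\]
It has at most $129^2\cdot5\,w_j^4\le2^{17}w_j^4$ elements. In particular, $\pi(B_t)\le2^{17}/m^2\le1/16$.

The increment $Z_t-z$ is binomial with mean $t/4$ and variance $3t/16$. By Chebyshev's inequality, the vertical condition in $B_t$ fails with probability at most $1/16$. Hence
\[
\sum_{v\in B_t}(P^t)_{uv}\ge\frac{15}{16}-\varepsilon_j(u).
\]
The chain started from $u'$ can be in $B_t$ only if $D_j>64w_j$. By translation invariance, this has probability $\varepsilon_j(u)$. Thus, for both choices $\mu_t(v)=1/n$ and $\mu_t(v)=(P^t)_{u'v}$,
\[
\sum_{v\in B_t}\big((P^t)_{uv}-\mu_t(v)\big)\ge\frac78-2\varepsilon_j(u).
\]
The time intervals for different $j$ are disjoint. The Cauchy--Schwarz inequality on each $B_t$, followed by Jensen's inequality and \eqref{eq:good}, gives
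\[
\sum_{t\ge0}\sum_v\big((P^t)_{uv}-\mu_t(v)\big)^2
\ge\sum_j\frac{w_j^4}2\cdot\frac{(7/8-2\varepsilon_j(u))_+^2}{2^{17}w_j^4}
\ge2^{-18}s\Big(\frac58\Big)^2\ge2^{-20}s .
\]
The two choices of $\mu_t$ give the two conclusions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:example}]
Part (i) holds by construction. Lemma~\ref{lem:res} and \eqref{eq:rrho} give $\|\bm r\|_\infty\le256\cdot10^7$. The symmetric matrix $(P+P^\T)/2$ has the same graph and the same $p_{\min}$. By \eqref{eq:commute} and \eqref{eq:rrho}, its variances obey the same bound. This proves (ii).

The first statement of (iii) is in Lemma~\ref{lem:var}. Take $s=\min\{\lfloor p\rfloor,K\}$, with $s=K$ if $p=\infty$. Then
\[
\|\bm J\|_p\ge2^{-20}s\,(16^{-s}/4)^{1/p}\ge2^{-26}s .
\]
Since $s\ge\frac12\min\{p,K\}$ and $\log n\le18K$, the second statement follows.
\end{proof}

\begin{remark}
The loss is not caused by the choice of $P^*P$. By Lemma~\ref{lem:res} and Rayleigh's law, the resistances in this example are also bounded for $PP^*$ and for $(P+P^*)/2$. They are bounded for $(P^*)^kP^k$, uniformly in $k\ge1$, by \eqref{eq:energy} and the inequality $\|P^k\bm y\|_2\le\|P\bm y\|_2$.
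\end{remark}

\subsection{Necessity of the factor $\sqrt\tau$}
The next example shows that Theorem~\ref{thm:node} has the optimal order in $\tau$ for $\alpha=1/2$. Unlike the previous one, it is dense and has small entries.

\begin{proposition}\label{prop:node}
For every even $n\ge4$, there are a doubly stochastic consensus matrix $P$ with all diagonal entries at least $1/2$ and a node $u$ such that
\[
\tau\le n,\qquad r_u\le18,\qquad J_u(P)\ge\frac{\sqrt{n/2}}{768}-\frac12 .
\]
The bound $r_u\le18$ also holds for the matrix $P^\T$.
\end{proposition}
\begin{proof}
Let $\Gamma$ be the transition matrix of the cycle $1\to2\to\dots\to n\to1$. Let $B=\{n/2+1,\dots,n\}$. Let $A$ have entries $2/n$ on $B\times B$ and agree with $I$ elsewhere. Put $u=n$ and
\[
P=\Big(1-\frac1n\Big)\Big(\frac23I+\frac16\Gamma+\frac16A\Big)+\frac1{n^2}\bm1\bm1^\T .
\]
The norm of $P$ on $\Hs$ is at most $1-1/n$, so $\tau\le n$.

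For $v\ne w$, we have $C_{vw}\ge(P_{vw}+P_{wv})/2$, and the same holds for the conductances of $P^\T$. Thus all conductances are at least $1/n^2$, and those within $B$ are at least $1/(4n)$. Let $\bm y\in\Hs$ satisfy $\bm y^\T L(C)\bm y\le1$, and let $\bar y$ be its mean on $B$. The two bounds on the conductances give
\[
\sum_vy_v^2\le n,\qquad \sum_{v\in B}(y_v-\bar y)^2\le8 .
\]
Hence $|\bar y|\le\sqrt2$ and $|y_u|\le\sqrt2+\sqrt8$. By Lemma~\ref{lem:r}, $r_u\le18$.

View a step of the chain as a uniform jump with probability $1/n$, and otherwise as a step of $I$, $\Gamma$, or $A$. Let $1\le t\le n/2$. With probability at least $\frac12\cdot\frac16$, the chain started from $u$ makes no uniform jump in $t$ steps and uses $\Gamma$ first. Given this event, it stays outside $B$, and its position at time $t$ is $1+N$, where $N$ is binomial with parameters $t-1$ and $1/6$. By Chebyshev's inequality, $|N-\E N|\le\sqrt t$ with probability at least $3/4$.

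So a set of at most $3\sqrt t$ nodes carries probability at least $1/16$. Therefore,
\[
\sum_v\Big((P^t)_{uv}-\frac1n\Big)^2=\sum_v\big((P^t)_{uv}\big)^2-\frac1n\ge\frac1{768\sqrt t}-\frac1n .
\]
Summing over $1\le t\le n/2$ gives the result.
\end{proof}

\subsection{Application to heterogeneous noise}
Suppose now that the noise has covariance $\operatorname{diag}(\sigma_1^2,\dots,\sigma_n^2)$. Put $g_v=\pi_v\sigma_v^2$ and
\[
\delta=\lim_{t\to\infty}\sum_u\pi_u\E[\tilde e_u(t)^2].
\]
Let $\eta_v$ be the expected hitting time of $v$ for the chain $P^*P$ started from $\bm\pi$. For reversible $P$, Jadbabaie and Olshevsky \cite[Theorem~1]{JO} proved that $\delta=\langle\bm g,\bm\eta\rangle$. Without reversibility, an upper bound of this form holds once $\bm g$ is replaced by its maximal average.

\begin{corollary}\label{cor:hetero}
For every consensus matrix, $\delta\le2\langle M_P\bm g,\bm\eta\rangle$. In contrast, $\delta/\langle\bm g,\bm\eta\rangle$ can be at least a constant times $\sqrt n$, even for doubly stochastic matrices with diagonal entries at least $1/2$.
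\end{corollary}
\begin{proof}
The standard identity $\pi_v\eta_v=\sum_{t\ge0}\big(((P^*P)^t)_{vv}-\pi_v\big)$ \cite[Chapter~2]{AF} and Lemma~\ref{lem:r} give $\bm\eta=n\bm r$. Since $\pi_u(P^t)_{uv}=\pi_v((P^*)^t)_{vu}$,
\[
\delta=\sum_v\sigma_v^2\sum_{t\ge0}\sum_u\pi_u\big((P^t)_{uv}-\pi_v\big)^2=\langle\bm g,\bm W(P^*)\rangle .
\]
The upper bound is now Lemma~\ref{lem:weighted} with $Q=P^*$.

For the second claim, take $P$ and $u$ from Proposition~\ref{prop:node}. Run the algorithm with $P^\T$ and with unit noise at $u$ only. Then $\delta=J_u(P)/n$, whereas $\langle\bm g,\bm\eta\rangle\le18/n$.
\end{proof}

\subsection{Application to the largest deviation}\label{sec:max}
For standard Gaussian noise, $\tilde{\bm e}(t)$ converges in law to a centered Gaussian vector $\tilde{\bm e}$ with covariance \eqref{eq:cov}.

\begin{corollary}\label{cor:max}
Assume that the noise is standard Gaussian. For every consensus matrix,
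\[
\E\|\tilde{\bm e}\|_\infty\le2\sqrt{\kappa\Lambda\|\bm r\|_\infty\log(2n)} .
\]
For the matrices $P$ constructed for Theorem~\ref{thm:example}, $\E\|\tilde{\bm e}\|_\infty=\Theta(\log n)$. For their symmetrizations $(P+P^\T)/2$, it is $O(\sqrt{\log n})$.
\end{corollary}
\begin{proof}
The usual bound for a Gaussian maximum is $\E\|\tilde{\bm e}\|_\infty\le\sqrt{2\|\bm J\|_\infty\log(2n)}$. With Theorem~\ref{thm:main} and Theorem~\ref{thm:example}(ii), it gives all the upper bounds.

For the lower bound, take a node $u$ from Lemma~\ref{lem:var} with $s=K$. It has $2^{6K-16}\ge4^K$ horizontal translates by elements of $256w_{3K}\Z^2$, including itself. By the lemma and translation invariance, any two distinct translates $v,v'$ satisfy $\E(\tilde e_v-\tilde e_{v'})^2\ge2^{-20}K$.

Sudakov's inequality \cite[Theorem~3.18]{LT} states that $N$ centered jointly Gaussian variables at mutual $L^2$ distances at least $a$ have expected maximum at least an absolute constant times $a\sqrt{\log N}$. Here this is at least a constant times $K$, which has order $\log n$.
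\end{proof}

\section{Conclusion}
The resistance bound of Yonaiyama and Sato extends from the average variance to every $\ell^p$ norm of the variances. For doubly stochastic matrices, the worst-case loss has order $\min\{p,\log n\}$, and nearest-neighbor weights on a subgraph of a three-dimensional torus attain it. Bounded resistances thus force the fraction of agents with large variance to be exponentially small, but they do not bound the variance of the worst agent.

Two questions remain. We have not determined the best numerical constant in Theorem~\ref{thm:main}. Also, the example in Proposition~\ref{prop:node} uses small weights, and we do not know the largest order of $J_u(P)/r_u$ among doubly stochastic matrices with $p_{\min}$ bounded below.

\end{document}
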